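# A sharp 5/2 law for the difference of geometric means of Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a_1,\dots,a_p$, $p\ge3$, be continuous positive functions on the unit circle. Bini, Iannazzo and Meng proved that the ALM, NBMP and Karcher means of the semi-infinite Toeplitz matrices $T(a_i)$ all have the form $T(g)+K$, where $g=(a_1\cdots a_p)^{1/p}$ and the compact correction $K$ depends on the mean. We determine how much these corrections can differ. If the singular values of one correction are $O(n^{-\gamma})$, those of the difference of any two means are $O(n^{-5\gamma/2})$. If one correction is in the Schatten class $\mathcal S_r$, the differences are in $\mathcal S_{2r/5}$.

The exponent $5/2$ cannot be improved. For every $p\ge3$ and $\gamma>0$ we construct symbols for which the singular values of the three corrections have exact order $n^{-\gamma}$, and those of the three differences have exact order $n^{-5\gamma/2}$. In particular, for $\alpha$-Hölder symbols the differences are of trace class if $\alpha>1/5$, and need not be if $\alpha=1/5$.

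## 1 Introduction

Two positive definite matrices have a single geometric mean, while three or more have many. The best known are the ALM mean [1], the NBMP mean [4, 13] and the Karcher mean [12]. They satisfy the same axioms, and in computations they are usually very close to each other [2].

Bini, Iannazzo and Meng [3] studied these means for positive definite quasi-Toeplitz matrices $A_i=T(a_i)+E_i$, with $a_i$ continuous and $E_i$ compact. They proved that each of them can be written as
$$G(A_1,\dots,A_p)=T(g)+K_G,\qquad g=(a_1\cdots a_p)^{1/p},$$
with $K_G$ compact. Thus two means differ by a compact operator. They also observed, in one of their tests, that the entries of the difference between the ALM and NBMP means were below $10^{-5}$. This suggests that the difference is more compact than the corrections are. To our knowledge, no result of this kind is available. The recent work [7] on finite sections identifies the asymptotic spectral distribution of the Karcher mean, which does not depend on the correction.

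In this paper we find the exact improvement on the scale of powers. Write $s_n$ for the $n$-th singular value, and let $\omega_n$ be a nonincreasing positive sequence with $\omega_n=O(\omega_{2n})$. For Toeplitz inputs, and more generally when $s_n(E_i)=O(\omega_n^5)$, Theorem 9 states that
$$s_n(K_G)=O(\omega_n^2)\quad\Longrightarrow\quad s_n(K_G-K_{G'})=O(\omega_n^5).$$
Here the symbols are only assumed continuous and positive. The maps $G,G'$ are any two homogeneous, permutation invariant, congruence invariant and self-dual means that are analytic in the sense of Section 2.3. The three means above are of this type.

Theorem 13 gives the matching lower bound, for every $p\ge3$ and every pair among the three means. It rests on an explicit comparison of their Taylor expansions. All means of the above type agree through degree four. A single number $\beta$, which vanishes for the Karcher mean, separates our three means in degree five. We compute it for all $p$; for $p=3$ it equals $7/360$ for the NBMP mean and $34/495$ for the ALM mean.

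The closest earlier results are the following. Peller [16] gave conditions for $f(T(a))-T(f\circ a)$ to be of trace class, and our auxiliary Theorem 7 is in the same spirit. Low order expansions of means were used in [4, 14] to prove cubic convergence of iterations. Triangular matrices are used in [8] to distinguish the Karcher mean from the log-Euclidean mean. We borrow higher order commutators from [5, 9], free functions and their Fock space model from [10, 18], and the filtration of a free algebra by commutators from [11].

The paper is organized as follows. Section 2 recalls the means and proves a singular value estimate for functions of several quasi-Toeplitz matrices. Section 3 contains the upper bound and Section 4 the lower bound. Section 5 gives two consequences for the computation of means, and Section 6 treats finite matrices. Section 7 lists some open issues.

## 2 Preliminaries

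### 2.1 Notation

We identify a bounded function $a=\sum_k a_kz^k$, $z=e^{\mathrm it}$, with the operator $(a_{j-i})_{i,j\in\mathbb Z}$ on $\ell^2(\mathbb Z)$. Let $P$ be the projection on the positive indices and let $Q=I-P$. The Toeplitz and Hankel operators of $a$ are $T(a)=PaP$, acting on the range of $P$, and $H(a)=QaP$. For real $a$ we have
$$T(ab)-T(a)T(b)=H(a)^*H(b),\qquad [a,P]=H(a)-H(a)^*.\tag{1}$$
A bounded function $\varphi$ is called analytic if $H(\varphi)=0$.

Positive definite operators are understood to be invertible. A letter without index often denotes a $p$-tuple, as in $T(a)=(T(a_1),\dots,T(a_p))$. For a word $w=i_1\cdots i_d$ in $1,\dots,p$ we put $|w|=d$ and $X^w=X_{i_1}\cdots X_{i_d}$. We write $\mathrm{ad}_XY=[X,Y]$ and $\mathbf 1=(1,\dots,1)$.

### 2.2 Singular values

Let $s_n(X)=\inf\{\|X-R\|:\operatorname{rank}R<n\}$. The class $\mathcal S_r$, $0<r<\infty$, is defined by $\sum_n s_n(X)^r<\infty$.

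A *gauge* with constant $D$ is a positive nonincreasing sequence $\omega$ with $\omega_n\le D\omega_{2n}$. We put
$$\|X\|_\omega=\sup_n s_n(X)/\omega_n .$$
For $m\le n$ we have $\omega_m\le D(n/m)^{\log_2D}\omega_n$. In particular a gauge decays at most polynomially, so $\|H(\chi)\|_\omega<\infty$ for every smooth $\chi$.

**Lemma 1.** *Let $\omega,\sigma$ be gauges with constant $D$.*

1. *$\|XY\|_{\omega\sigma}\le D^2\|X\|_\omega\|Y\|_\sigma$, and $\|\sum_{j\ge1}X_j\|_\omega\le D^2\sum_j j^{2\log_2D}\|X_j\|_\omega$.*
2. *Let $R\ge2$. There are $\varepsilon_0,C>0$, depending only on $R$ and $D$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that, for each $d\ge0$, we are given at most $R^{d+1}$ operators $Y$ with $\|Y\|_\omega\le b(R\varepsilon)^d$. Then the sum $S$ of all these operators satisfies $\|S\|_\omega\le Cb$.*
3. *A positive nonincreasing sequence $t\in\ell^r$ is majorized by a gauge in $\ell^r$.*

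*Proof.* For products use $s_{2m-1}(XY)\le s_m(X)s_m(Y)$. For sums put $n_j=\lceil n/(2j^2)\rceil$. Then $\sum_j(n_j-1)<n$, so $s_n(\sum X_j)\le\sum s_{n_j}(X_j)$, and part 1 follows.

For part 2, list the operators by increasing $d$. Those of level $d$ have index at most $R^{d+2}$, and part 1 gives a geometric series.

For part 3 take $\omega_n^r=\frac2{n(n+1)}\sum_{j\le n}jt_j^r$. This sequence is nonincreasing and satisfies $\omega_n\ge t_n$, $\omega_n^r\le4\omega_{2n}^r$ and $\sum\omega_n^r=2\sum t_n^r$. ∎

### 2.3 Means of operators

Let $A\#_tB=A(A^{-1}B)^t$ and $\#=\#_{1/2}$. The ALM and NBMP means equal $\#$ for $p=2$, and are defined by recursion on $p$. Let $B_i$ be the mean of the $p-1$ operators $A_j$, $j\ne i$. One step of the corresponding iteration is
$$A_i\mapsto B_i\quad\text{(ALM)},\qquad A_i\mapsto A_i\#_{(p-1)/p}B_i\quad\text{(NBMP)}.\tag{2}$$
The iterates converge in norm to a common limit, which is the mean; see [3, Section 3]. In particular, the mean is unchanged by the step (2). The Karcher mean $G_{\rm Kar}$ is the unique positive definite solution $X$ of $\sum_i\log(X^{-1}A_i)=0$ [12].

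The three means satisfy the following axioms [1, 4, 12, 13].

- (G1) $G(\lambda_1A_1,\dots,\lambda_pA_p)=(\lambda_1\cdots\lambda_p)^{1/p}G(A)$ for $\lambda_i>0$.
- (G2) $G$ is invariant under permutations of its arguments.
- (G3) $G(S^*A_1S,\dots,S^*A_pS)=S^*G(A)S$ for invertible $S$.
- (G4) $G(A_1^{-1},\dots,A_p^{-1})=G(A)^{-1}$.

By (G1) and (G4), $G$ is the usual geometric mean on positive numbers.

A tuple is *accretive* if $\operatorname{Re}A_i\ge\delta I$ for all $i$ and some $\delta>0$. A *free function* is a holomorphic map $F$, defined on the accretive tuples of every separable Hilbert space, such that for bounded $S$
$$A_iS=SB_i\ \text{ for all }i\quad\Longrightarrow\quad F(A)S=SF(B).\tag{3}$$
Property (3), applied to countable direct sums, shows that $\|F(A)\|$ is bounded on the set $\operatorname{Re}A_i\ge\delta I$, $\|A_i\|\le M$, uniformly in the space.

An *analytic geometric mean* is a free function that maps positive definite tuples to positive definite operators and satisfies (G1)–(G4) on them. Analytic continuation is a general feature of monotone means [15], and for $\#$ it was considered in [6]. We give a direct proof in the cases that we need.

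**Lemma 2.** *The ALM, NBMP and Karcher means extend to analytic geometric means.*

*Proof.* Let $\mathcal E$ be the class of free functions, in any number of variables, that preserve positive definiteness and satisfy $\operatorname{Re}F(A)\ge\delta I$ whenever all $\operatorname{Re}A_i\ge\delta I$. It is closed under composition and averaging.

For invertible $A$, the inequality $\operatorname{Re}A\ge\delta I$ is equivalent to $\|A^{-1}-\frac1{2\delta}I\|\le\frac1{2\delta}$, a convex condition on $A^{-1}$. Hence $\mathcal E$ contains the weighted harmonic means. It therefore contains
$$A\#_tB=\frac{\sin\pi t}{\pi}\int_0^1\big((1-s)A^{-1}+sB^{-1}\big)^{-1}s^{t-1}(1-s)^{-t}\,ds,\qquad 0<t<1 .$$

Suppose that $F_k\in\mathcal E$ converges strongly on positive definite tuples. Write an accretive tuple as $B+\mathrm iC$, with $B,C$ Hermitian. The functions $\theta\mapsto F_k(B+\theta C)$ are holomorphic with positive real part on a strip $|\operatorname{Re}\theta|<\eta$, and they converge strongly for real $\theta$. By Harnack's inequality they are locally uniformly bounded. By Vitali's theorem they converge strongly at $\theta=\mathrm i$. The limit satisfies (3), so it is locally bounded. The same argument shows that it is holomorphic on every complex line. Thus it belongs to $\mathcal E$.

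This covers the ALM and NBMP means. The Karcher mean is the strong limit, as $t\downarrow0$, of the power means, which are limits of the iterates of $X\mapsto\frac1p\sum_iX\#_tA_i$ [12]. ∎

**Lemma 3.** *Let $F$ be free, $0<\delta\le M$ and $\rho=\delta/4$. There is a constant $C$ such that, for $\lambda\in[\delta,M]^p$ and $\|X_i\|\le\rho/(2p)$,*
$$F(\lambda+X)=\sum_wc_w(\lambda)X^w,\qquad |c_w(\lambda)|\le C\rho^{-|w|},\tag{4}$$
*with scalars $c_w(\lambda)$ independent of $X$. If moreover $\delta I\le A_i\le MI$, $S$ is bounded and $\Delta_j=A_jS-S(\lambda_j+X_j)$, then*
$$F(A)S-SF(\lambda+X)=\sum_{j,w}\Phi_{j,w}\Delta_jX^w,\qquad\|\Phi_{j,w}\|\le C\rho^{-|w|}.\tag{5}$$

*Proof.* On the Hilbert space with orthonormal basis $e_w$, let $L_ie_w=e_{wi}$ and $N_i=\lambda_i+\rho L_i^*$. The operator $\Gamma v=\sum_w\rho^{-|w|}e_w\otimes X^wv$ satisfies $(N_i\otimes I)\Gamma=\Gamma(\lambda_i+X_i)$. By (3), $(F(N)\otimes I)\Gamma=\Gamma F(\lambda+X)$. The component of the empty word gives (4), with $c_w=\rho^{-|w|}\langle F(N)e_w,e_\emptyset\rangle$.

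Next let $\Gamma'v=\sum_{j,w}\rho^{-|w|-1}e_j\otimes e_w\otimes\Delta_jX^wv$, and let $\pi_i$ extract the component $(i,\emptyset)$. Then
$$\widehat A_i\begin{pmatrix}S\\ \Gamma'\end{pmatrix}=\begin{pmatrix}S\\ \Gamma'\end{pmatrix}(\lambda_i+X_i),\qquad \widehat A_i=\begin{pmatrix}A_i&-\rho\pi_i\\0&I\otimes N_i\otimes I\end{pmatrix}.$$
We have $\operatorname{Re}\widehat A_i\ge\frac\delta2I$ and $\|\widehat A_i\|\le M+2\rho$. By (3), the first block row of $F(\widehat A)$ is $(F(A),\Psi)$, with $\|\Psi\|$ uniformly bounded, and $F(A)S+\Psi\Gamma'=SF(\lambda+X)$. This is (5). ∎

A noncommutative polynomial that vanishes on Hermitian matrices of all sizes is zero. So the coefficients in (4) are unique, and identities valid for positive definite matrices pass to them. Such identities also hold for non-Hermitian matrices near $I$.

We say that $F$ has *order at least $k$* if $c_w(\lambda)=0$ for $|w|<k$ and all $\lambda\in(0,\infty)^p$. A *bracket of length* $l\ge2$ is an expression $[X_{i_1},[X_{i_2},\dots,[X_{i_{l-1}},X_{i_l}]\dots]]$. A *term* is a product of variables and brackets, and its *weight* is the total length of its brackets. There are at most $(2p)^d$ terms of degree $d$.

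**Lemma 4.** *Let $F$ have order at least $k\ge1$, and let $F_d=\sum_{|w|=d}c_w(\lambda)X^w$. Then $F_d$ is a linear combination of terms of degree $d$ and weight $k$ or $k+1$. The moduli of the coefficients have sum at most $(1+d^2)^k\sum_{|w|=d}|c_w(\lambda)|$.*

*Proof.* For $\xi\in\mathbb R^p$ and small real $s$, the function
$$F(\lambda+s\xi+stX)=\sum_ds^dF_d(\xi+tX)$$
is $O(t^k)$ as $t\to0$. Hence $F_d(\xi+tX)=O(t^k)$ for each $d$.

Call a term *ordered* if it consists of $X^\mu=X_1^{\mu_1}\cdots X_p^{\mu_p}$ followed by brackets. A term of degree $d$ can be ordered by at most $d^2$ exchanges of a variable with an adjacent factor. Each exchange leaves as remainder, up to sign, a term whose weight is larger by one or two. We repeat this on all remainders of weight less than $k$. Each word becomes a signed sum of at most $(1+d^2)^k$ terms, each of which is either ordered of weight less than $k$, or of weight $k$ or $k+1$.

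The terms of the first kind in $F_d$ add up to $f=\sum_{j<k}\sum_\mu X^\mu b_{j,\mu}$, where $b_{j,\mu}$ is a combination of products of brackets of total length $j$. Brackets are unchanged when scalars are added to the variables. So the terms of the second kind are $O(t^k)$ at $\xi+tX$, and the same must hold for $f$. If $j$ is the least index with some $b_{j,\mu}\neq0$, the coefficient of $t^j$ in $f(\xi+tX)$ is $\sum_\mu\xi^\mu b_{j,\mu}(X)$, which is not identically zero. Hence $f=0$. ∎

### 2.4 Free functions of quasi-Toeplitz matrices

We use two classical facts [17]. By Nehari's theorem, $\|H(b)\|$ is the minimum of $\|b-\varphi\|_\infty$ over analytic $\varphi$. By the theorems of Adamyan–Arov–Krein and Kronecker, for bounded real $b$ and $n\ge1$ there is a bounded real rational function $r$ with $\operatorname{rank}H(r)<n$ and $\|H(b-r)\|=s_n(H(b))$.

**Lemma 5.** *For bounded real $b_1,\dots,b_l$, $l\ge2$, and a gauge $\omega$ with constant $D$,*
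$$\big\|[T(b_1),[T(b_2),\dots,[T(b_{l-1}),T(b_l)]\dots]]\big\|_{\omega^l}\le C(l,D)\prod_j\|H(b_j)\|_\omega .$$

*Proof.* We first recall the estimate of Coifman, Rochberg and Weiss [5],
$$\|\mathrm{ad}_{b_1}\cdots\mathrm{ad}_{b_l}P\|\le C_l\prod_j\|H(b_j)\|,\qquad l\ge1.\tag{6}$$
To see it, let $b$ be real with $\|H(b)\|\le1$, and take $\varphi$ analytic with $\|b-\varphi\|_\infty\le1$. Then $|\operatorname{Im}\varphi|\le1$. For real $|t|\le1/4$, the operator $e^{t\varphi}Pe^{-t\varphi}$ is the projection onto the range of $P$ along $e^{2\mathrm it\operatorname{Im}\varphi}\ker P$. The cosine of the angle between these spaces is at most $1/2$, so the norm of the projection is at most $2/\sqrt3$. Hence $\|e^{\theta b}Pe^{-\theta b}\|\le2$ for complex $|\theta|\le1/4$. Cauchy's estimate gives $\|\mathrm{ad}_b^lP\|\le2\cdot4^l\,l!$. The maps $\mathrm{ad}_{b_j}$ commute, so (6) follows by polarization.

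Now replace each $b_j$ in turn by $b_j-r_j$, with $r_j$ as above. Since $\mathrm{ad}_{r_j}$ can be applied first and $\operatorname{rank}[r_j,P]\le2(n-1)$, the operator in (6) changes by rank at most $l2^l(n-1)$ in total. Therefore
$$\|\mathrm{ad}_{b_1}\cdots\mathrm{ad}_{b_l}P\|_{\omega^l}\le C(l,D)\prod_j\|H(b_j)\|_\omega.\tag{7}$$

Put $O_b=[[b,P],P]$ and $\widehat b=b-O_b=PbP+QbQ$. Then
$$[\widehat b,\widehat c\,]=-[b,O_c]+[c,O_b]+[O_b,O_c],\qquad[\widehat b,Y]=\mathrm{ad}_bY-[O_b,Y].$$
By induction and the Leibniz rule, the bracket of $\widehat b_1,\dots,\widehat b_l$ is a signed sum of products of $P$ and of operators as in (7). Each $b_j$ occurs once in each product, and the number of products and of factors depends only on $l$. We apply Lemma 1 and restrict to the range of $P$. ∎

We shall localize as follows. Let $A_i=T(a_i)+E_i$ be positive definite, with $a_i$ continuous and positive. Fix $\delta,M$ with $\delta\le a_i\le M$ and $\delta I\le A_i\le MI$. Given $\varepsilon>0$, take a finite smooth partition of unity such that each member $\chi$ has a smooth companion $0\le\psi\le1$ with two properties:

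- $\psi=1$ on the support of $\chi$;
- on the support of $\psi$, each $a_i$ is within $\varepsilon$ of one of its values $\lambda_i$.

Put $x_i=\psi(a_i-\lambda_i)$. Then $\|x_i\|_\infty\le\varepsilon$ and $a_i\chi=\chi(\lambda_i+x_i)$. By (1),
$$A_iT(\chi)-T(\chi)\big(\lambda_i+T(x_i)\big)=E_iT(\chi)-H(a_i)^*H(\chi)+H(\chi)^*H(x_i).$$
Let $\sigma$ be a gauge with $\|E_i\|_\sigma<\infty$ for all $i$. By (5) and Lemma 1, every free function $F$ satisfies
$$\big\|F(A)T(\chi)-T(\chi)F(\lambda+T(x))\big\|_\sigma<\infty,\tag{8}$$
provided that $\varepsilon$ is below a threshold depending only on $p$, $\delta$ and the constant of $\sigma$.

Finally, $H(\psi a)=H(\psi)T(a)+Q\psi H(a)$. So $\|H(a_i)\|_\omega<\infty$ implies $\|H(x_i)\|_\omega<\infty$.

**Theorem 6.** *Let $F$ be a free function of order at least $k\ge1$ and let $\omega$ be a gauge. Let $A_i=T(a_i)+E_i$ be positive definite, with $a_i$ continuous and positive. If $s_n(H(a_i))=O(\omega_n)$ and $s_n(E_i)=O(\omega_n^k)$ for all $i$, then $s_n(F(A))=O(\omega_n^k)$.*

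*Proof.* We localize and expand $F(\lambda+T(x))$ by Lemmas 3 and 4. By Lemma 5, each term of degree $d$, evaluated at $T(x)$, has $\omega^k$-quasi-norm at most $C'\varepsilon^{d-k-1}$, where $C'$ may depend on $x$ but not on $d$. The number of terms and their coefficients grow at most exponentially in $d$, at a rate independent of $\varepsilon$. For small $\varepsilon$, Lemma 1 gives $\|F(\lambda+T(x))\|_{\omega^k}<\infty$. Then $\|F(A)T(\chi)\|_{\omega^k}<\infty$ by (8). It remains to sum over the partition. ∎

## 3 Geometric means of quasi-Toeplitz matrices

In this section $A_i=T(a_i)+E_i$ is positive definite, with $a_i$ continuous and positive. For an analytic geometric mean $G$ we put $K_G=G(A)-T(g)$, where $g=(a_1\cdots a_p)^{1/p}$.

We may always normalize $a_1=1$. Indeed, $a_1=|\varphi|^2$ for an outer function $\varphi$ such that $\varphi$ and $1/\varphi$ are bounded and analytic. Then $T(\varphi)$ is invertible and $T(a_1b)=T(\varphi)^*T(b)T(\varphi)$ for bounded $b$. By (G3), dividing all the symbols by $a_1$ amounts to applying one fixed congruence to the $E_i$ and to the corrections of all means.

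### 3.1 The size of the correction

**Theorem 7.** *Let $G$ be an analytic geometric mean, let $\omega$ be a gauge, and assume $s_n(E_i)=O(\omega_n^2)$. Then $s_n(K_G)=O(\omega_n^2)$ if and only if $s_n(H(a_i/a_1))=O(\omega_n)$ for all $i$.*

*Proof.* Normalize $a_1=1$ and localize, so that $x_1=0$. Let $c_w(\lambda)$ be the coefficients of $G$, and let $\widetilde g=\prod_i(\lambda_i+x_i)^{1/p}=\sum_wc_w(\lambda)x^w$. Put
$$\widetilde K=G(\lambda+T(x))-T(\widetilde g)=-\sum_{|w|\ge2}c_w(\lambda)\big(T(x^w)-T(x)^w\big).\tag{9}$$
Since $g\chi=\chi\widetilde g$, (1) and (8) give
$$\|K_GT(\chi)-T(\chi)\widetilde K\|_{\omega^2}<\infty.\tag{10}$$

Let $|w|=d$, and insert $I=P+Q$ between consecutive factors of $x^w$. This writes $T(x^w)-T(x)^w$ as a sum of $2^{d-1}-1$ products
$$T(x_{i_1})\cdots T(x_{i_{u-1}})\,H(x_{i_u})^*\,V\,H(x_{i_v})\,T(x_{i_{v+1}})\cdots T(x_{i_d}),\tag{11}$$
where $u<v$ and $\|V\|\le\varepsilon^{v-u-1}$. If all $\|H(a_i)\|_\omega$ are finite, Lemma 1 gives $\|\widetilde K\|_{\omega^2}<\infty$ for small $\varepsilon$. Summing (10) over the partition, we get $\|K_G\|_{\omega^2}<\infty$.

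Conversely, let $\|K_G\|_{\omega^2}<\infty$. Then $\|T(\chi)\widetilde KT(\chi)\|_{\omega^2}<\infty$ by (10). Multiply (11) on both sides by $T(\chi)$, and move these two factors inwards by means of
$$[T(\chi),T(x_i)]=H(x_i)^*H(\chi)-H(\chi)^*H(x_i),\qquad H(x_i)T(\chi)=H(y_i)-Qx_iH(\chi),$$
where $y_i=\chi x_i$. We obtain (11) with $y_{i_u},y_{i_v}$ in the two Hankel factors, and at most $2d$ remainders. Each remainder contains $H(\chi)$ or its adjoint, and its other factors have a product of norms at most $\varepsilon^d$. By Lemma 1,
$$T(\chi)\widetilde KT(\chi)=Z_2+Z+Z',\qquad Z_2=-\sum_{i,j}c_{ij}(\lambda)H(y_i)^*H(y_j).$$
Here $Z'$ collects the remainders and $\|Z'\|_{\omega^2}<\infty$. The operator $Z$ collects the words of length at least three. For every gauge $\sigma$ with the same constant as $\omega$,
$$\|Z\|_{\sigma^2}\le C_1\varepsilon\max_i\|H(y_i)\|_\sigma^2,$$
with $C_1$ independent of $\varepsilon$, $\chi$ and $\sigma$.

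By (G1), (G2) and the values of $G$ on scalars,
$$c_{ij}(\lambda)=\frac{(\lambda_1\cdots\lambda_p)^{1/p}}{2p\lambda_i\lambda_j}\Big(\frac1p-\delta_{ij}\Big).\tag{12}$$
Since $y_1=0$, the Cauchy–Schwarz inequality gives $Z_2\ge c\sum_iH(y_i)^*H(y_i)$, with $c=\delta/(2p^2M^2)$.

Take $\sigma_n=\omega_{\min(n,m)}$. This is a gauge with the same constant as $\omega$, it majorizes $\omega$, and $b_m=\max_i\|H(y_i)\|_\sigma$ is finite. The preceding estimates give
$$c\,b_m^2\le C_2+C_3\varepsilon\,b_m^2,$$
with $C_2$ independent of $m$, and $C_3$ independent of $m$ and $\varepsilon$. If $\varepsilon$ was chosen with $C_3\varepsilon\le c/2$, the $b_m$ are bounded. Thus $\|H(y_i)\|_\omega<\infty$. Finally, $H(a_i)$ is the sum over the partition of $H(y_i)+\lambda_iH(\chi)$. ∎

### 3.2 The difference of two means

**Theorem 8.** *The difference $F=G-G'$ of two analytic geometric means has order at least five. The part $F_5$ of degree five of $F(\mathbf 1+X)$ is a symmetric linear combination of products of brackets. It is unchanged when the same operator is added to all the variables.*

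*Proof.* Let $F_k$ be the first nonzero homogeneous part of $F(\mathbf 1+X)$; if there is none, the claim follows from (G1). Since $F$ vanishes on scalars, $k\ge2$. By (G1), $F$ has order at least $k$. By Lemma 4, $F_k$ is a combination of products of brackets of total length $k$.

By (G4),
$$F(A^{-1})=-G(A)^{-1}F(A)G'(A)^{-1}.$$
For $A=\mathbf 1+tX$, the coefficient of $t^k$ gives $F_k(-X)=-F_k(X)$. So $k$ is odd. Similarly, (G3) with $S=I+tY/2$ and $Y$ Hermitian gives
$$F_k(X_1+Y,\dots,X_p+Y)=F_k(X).$$
By (G2), $F_k$ is symmetric.

Suppose that $k=3$. Then $F_3$ is a combination of sums of brackets $[X_i,[X_j,X_l]]$ over orbits of the symmetric group. If $i,j,l$ are distinct, the orbit sum vanishes by antisymmetry. Otherwise it is a multiple of $\sum_i[X_i,[X_i,\sum_jX_j]]$. Hence $F_3(X)=0$ when $\sum_jX_j=0$. By the invariance just proved, $F_3=0$, a contradiction. ∎

**Theorem 9.** *Let $G,G'$ be analytic geometric means, let $\omega$ be a gauge, and assume $s_n(E_i)=O(\omega_n^5)$. If $s_n(K_G)=O(\omega_n^2)$, then*
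$$s_n\big(G(A)-G'(A)\big)=O(\omega_n^5).$$

*Proof.* Normalize $a_1=1$. Theorem 7 gives $s_n(H(a_i))=O(\omega_n)$. By Theorem 8, we can apply Theorem 6 to $G-G'$ with $k=5$. ∎

**Corollary 10.** *Let $G,G'$ be analytic geometric means.*

1. *If $K_G\in\mathcal S_r$ and all $E_i\in\mathcal S_{2r/5}$, where $0<r<\infty$, then $G(A)-G'(A)\in\mathcal S_{2r/5}$.*
2. *If the ratios $a_i/a_1$ are $\alpha$-Hölder continuous, $0<\alpha\le1$, and the $E_i$ have finite rank, then $s_n(K_G)=O(n^{-2\alpha})$ and $s_n(G(A)-G'(A))=O(n^{-5\alpha})$.*

*Proof.* For part 1, use Lemma 1 to majorize $s_n(K_G)^{1/2}+\sum_is_n(E_i)^{1/5}+2^{-n}$ by a gauge in $\ell^{2r}$.

For part 2, a trigonometric polynomial of degree $n$ has a Hankel operator of rank at most $n$. Jackson's theorem therefore gives $s_n(H(a_i/a_1))=O(n^{-\alpha})$, and we apply Theorems 7 and 9. ∎

## 4 Sharpness of the exponent

### 4.1 The coefficient of degree five

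For small $x,y\in\mathbb C^p$, consider the matrices
$$A_i=\begin{pmatrix}e^{x_i}&y_i\\0&e^{-x_i}\end{pmatrix}.$$
Write $\langle\cdot\rangle$ for the average over $i$. By (4), $G(A)$ has the same form, with exponent $\langle x\rangle$ and a corner entry $Y_G(x,y)$ that is linear in $y$. By linearity we may drop the smallness of $y$. Put
$$d_i=x_i-\langle x\rangle,\qquad\nu_k=\langle d^k\rangle,\qquad\eta_k=\langle d^ky\rangle.$$

**Lemma 11.** *For every analytic geometric mean $G$ there is a number $\beta(G)$, with $\beta(G_{\rm Kar})=0$, such that*
$$\begin{aligned}Y_G={}&\eta_0-\frac{\eta_2}6-\frac{\eta_0\nu_2}3+\frac{7\eta_4+20\eta_2\nu_2+\eta_0(40\nu_2^2+8\nu_4)}{360}\\&+\beta(G)\big(\nu_2\eta_2-\nu_3\eta_1-\nu_2^2\eta_0\big)+O(|x|^5|y|).\end{aligned}\tag{13}$$

*Proof.* A $2\times2$ matrix $W$ with eigenvalues $e^{\pm d}$, $d$ small, satisfies
$$\log W=\frac d{\sinh d}(W-\cosh d\cdot I),\qquad W^t=\frac{\sinh((1-t)d)\,I+\sinh(td)\,W}{\sinh d}.\tag{14}$$
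The Karcher equation therefore gives
$$Y_{G_{\rm Kar}}=\frac{\langle y\,d/\sinh d\rangle}{\langle d\coth d\rangle}.$$
Its expansion is the first line of (13).

Let $F=G-G_{\rm Kar}$. Up to $O(|x|^5|y|)$, the corner entry of $F(A)$ is that of $F_5(X)$, where $X_i=\left(\begin{smallmatrix}x_i&y_i\\0&-x_i\end{smallmatrix}\right)$. By Theorem 8 we may subtract the averages from $x$ and $y$. Brackets of the $X_i$ are strictly upper triangular, so products of two brackets vanish. A bracket of length five has corner entry
$$16\,x_ix_jx_k(x_ly_m-x_my_l).$$

Since $F_5$ is symmetric, we have to sum this expression over orbits of index quintuples. By inclusion and exclusion, an orbit sum is a combination of sums of the following kind: the five positions are partitioned into blocks, and each block carries one index running from $1$ to $p$. Such a sum vanishes if some block is a singleton, or if the last two positions lie in the same block. In the remaining cases the blocks have sizes two and three, and the sum is a multiple of
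$$\langle x^2\rangle\langle x^2y\rangle-\langle x^3\rangle\langle xy\rangle .$$
Restoring the averages, we get the second line of (13). ∎

For $p\ge3$ the number $\beta(G)$ is unique, as (16) below shows. Let $\beta_p^{\rm A}$ and $\beta_p^{\rm N}$ be its values for the ALM and NBMP means. For $p=2$ both means equal the Karcher mean, and we put $\beta_2^{\rm A}=\beta_2^{\rm N}=0$.

**Theorem 12.** *For $p\ge3$ and $h=1/(p-1)$,*
$$\begin{aligned}\beta^{\rm N}_p&=\frac{h^2(4-h)}{45}+(1+h)(1-2h)\beta^{\rm N}_{p-1},\\ \beta^{\rm A}_p&=\frac{1+h}{1+h^5}\left(\frac{h^2(9-h)}{45}+(1+h)(1-2h)\beta^{\rm A}_{p-1}\right).\end{aligned}\tag{15}$$
*In particular, $0<\beta_p^{\rm N}<\beta_p^{\rm A}$ for all $p\ge3$, and $\beta_3^{\rm N}=7/360$, $\beta_3^{\rm A}=34/495$.*

*Proof.* Let $G$ be either mean, with coefficients $\beta_p$. Put $\zeta=e^{2\pi\mathrm i/3}$ and take
$$x=\tau(1,\zeta,\zeta^2,0,\dots,0),\qquad y=(1,\zeta^2,\zeta,0,\dots,0).$$
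We compute modulo $O(\tau^5)$. Here $\nu_2=\nu_4=\eta_0=\eta_2=0$, while $p\nu_3=3\tau^3$, $p\eta_1=3\tau$ and $p\eta_4=3\tau^4$. So (13) gives
$$pY_G=\gamma\tau^4,\qquad\gamma=\frac7{120}-\frac{9\beta_p}p.\tag{16}$$

The matrix $B_i$ in (2) has exponent $-hx_i$. Let $y_i'$ be its corner entry. For $i>3$, formula (16) with $p-1$ matrices gives $y_i'=h(\frac7{120}-9h\beta_{p-1})\tau^4$.

For $i=1$, the moments of the remaining $p-1$ points, at $\tau=1$, are
$$\begin{gathered}\eta_0=-h,\qquad\eta_1=h(2-h),\qquad\eta_2=h(-1+4h-h^2),\\ \eta_4=h(2-4h-6h^2+8h^3-h^4),\\ \nu_2=-h-h^2,\qquad\nu_3=2h-3h^2-2h^3,\qquad\nu_4=-h+8h^2-6h^3-3h^4.\end{gathered}$$
Multiplication of $(x,y)$ by $(\zeta,\zeta^2)$ permutes the first three points. Hence (13) gives, for $i\le3$,
$$y_i'=y_i(-h+c_2x_i^2+c_4x_i^4),$$
where
$$c_2=\frac h6(1-6h-h^2),\qquad c_4=\frac h{360}(14-206h^2-36h^3-3h^4)-3h^2(1-2h)\beta_{p-1}.$$
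Using $(p-3)h=1-2h$, we obtain $\sum_iy_i'=\Sigma\tau^4$ and $\sum_ix_i^2y_i'=3c_2\tau^4$, with
$$\Sigma=\frac{7-206h^3-36h^4-3h^5}{120}-\Theta,\qquad\Theta=9h(1+h)(1-2h)\beta_{p-1}.$$

For the ALM mean, $Y_G(x,y)=Y_G(-hx,y')$. By (13) this reads $\gamma=\Sigma-h^2c_2/2-h^5\gamma$. Thus
$$(1+h^5)\gamma=\frac{7(1+h^5)-216h^3+24h^4}{120}-\Theta.\tag{17}$$

For the NBMP mean, one step (2) produces matrices with exponent zero. By (14), their corner entries are
$$y_i''=\frac{\sinh(hx_i)\,y_i+\sinh(x_i)\,y_i'}{\sinh((1+h)x_i)}.$$
By (13), their mean has corner entry $\langle y''\rangle$. We use the expansions
$$\begin{aligned}\frac{(1+h)\sinh(hx)}{h\sinh((1+h)x)}&=1-\frac{1+2h}6x^2+\frac{(1+2h)(7+14h+4h^2)}{360}x^4+O(x^6),\\ \frac{(1+h)\sinh x}{\sinh((1+h)x)}&=1-\frac{h(2+h)}6x^2+\frac{h(2+h)(4+14h+7h^2)}{360}x^4+O(x^6).\end{aligned}$$
Summing over $i$, we find
$$\begin{aligned}(1+h)\gamma&=\Sigma-\frac{h(2+h)c_2}2+\frac{h(1+2h)(7+14h+4h^2)-h^2(2+h)(4+14h+7h^2)}{120}\\&=\frac{7(1+h)-96h^3+24h^4}{120}-\Theta.\end{aligned}\tag{18}$$

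Substituting (16) and $p=(1+h)/h$ in (17) and (18) gives (15). The inequalities follow by induction, since $0<h\le1/2$. ∎

### 4.2 The example

We write $u_n\asymp v_n$ if $u_n/v_n$ lies between two positive constants for all $n\ge1$.

**Theorem 13.** *Let $p\ge3$ and $\alpha>0$. For an integer $q$ and $\varepsilon>0$, put*
$$a_j(t)=1+2\varepsilon\sum_{l=0}^\infty q^{-l\alpha}\cos\Big(q^lt+\frac{2\pi(j-1)}3\Big),\qquad j=1,2,3,$$
*and $a_j=1$ for $j>3$. Let $G,G'$ be analytic geometric means with $\beta(G)\neq\beta(G')$. If $q$ is large enough, and $\varepsilon$ is small enough depending on $q$, then the means of $T(a_1),\dots,T(a_p)$ satisfy*
$$s_n(K_G)\asymp s_n(K_{G'})\asymp n^{-2\alpha},\qquad s_n(K_G-K_{G'})\asymp n^{-5\alpha}.$$
*In particular, one choice of $q$ and $\varepsilon$ gives these estimates for all pairs among the ALM, NBMP and Karcher means.*

*Proof.* Let $F=G-G'$. We first identify $F_5$ on the tuples
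$$X_j=\zeta^{j-1}Z+\zeta^{1-j}W\quad(j\le3),\qquad X_j=0\quad(j>3).\tag{19}$$
By symmetry, the polynomial $f(Z,W)=F_5(X)$ satisfies
$$f(\zeta Z,\zeta^{-1}W)=f(Z,W)=f(W,Z).$$
So its monomials have bidegree $(4,1)$ or $(1,4)$. The part $\sum_lf_lZ^lWZ^{4-l}$ is unchanged when a scalar is added to $Z$. Therefore the commutative polynomial $\sum_lf_ls^lt^{4-l}$ is a multiple of $(s-t)^4$, and
$$f(Z,W)=\kappa\big(\mathrm{ad}_Z^4W+\mathrm{ad}_W^4Z\big).\tag{20}$$
Taking $Z=\operatorname{diag}(1,-1)$ and $W=e_1e_2^*$, and comparing with (16), we get
$$16\kappa=-9\big(\beta(G)-\beta(G')\big)/p^2\ne0.$$

Let $u_j=\zeta^{j-1}z+\zeta^{1-j}z^{-1}$ for $j\le3$, and $u_j=0$ otherwise. The forward shift $U$ satisfies $[U,U^*]=-e_1e_1^*$ and $[U,e_ie_1^*]=e_{i+1}e_1^*$. Hence
$$F_5(T(u))=-\kappa(e_4e_1^*+e_1e_4^*).$$
The tuple $T(u(z^m))$ is unitarily equivalent to a direct sum of $m$ copies of $T(u)$. So $F_5(T(u(z^m)))$ has $2m$ singular values equal to $|\kappa|$.

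Write $a=\mathbf 1+\varepsilon v$, where $v=\sum_lq^{-l\alpha}u(z^{q^l})$, and assume $q^\alpha\ge8$. Then $\|v_j\|_\infty\le4$. For $m=q^l$ we split
$$v=v^{\rm low}+m^{-\alpha}\big(u(z^m)+v^{\rm high}\big),\qquad\deg v_j^{\rm low}\le m/q,\quad\|v_j^{\rm high}\|_\infty\le4q^{-\alpha}.\tag{21}$$
In particular $s_n(H(v_j))=O(n^{-\alpha})$.

If $b$ is a trigonometric polynomial, then $\operatorname{rank}[T(b),T(c)]\le2\deg b$ for every bounded $c$. By the Leibniz rule, a bracket of Toeplitz operators of length at most five, one of whose entries is $T(b)$, has rank $O(\deg b)$. Since $F_5$ is a combination of products of brackets, there is $C_0$, independent of $q$ and $m$, such that
$$F_5(T(v))=m^{-5\alpha}\big(F_5(T(u(z^m)))+R_1\big)+R_2,$$
where $\|R_1\|\le C_0q^{-\alpha}$ and $\operatorname{rank}R_2\le C_0m/q$.

Fix $q$ with $q\ge C_0$ and $C_0q^{-\alpha}\le|\kappa|/2$. Then $s_m(F_5(T(v)))\ge\frac12|\kappa|m^{-5\alpha}$ for every power $m$ of $q$. By monotonicity,
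$$s_n(F_5(T(v)))\ge c\,n^{-5\alpha}\qquad\text{for all }n,$$
with $c>0$.

Let $\omega_n=n^{-\alpha}$. By Lemmas 1, 4 and 5, as in the proof of Theorem 6,
$$\big\|F(T(a))-\varepsilon^5F_5(T(v))\big\|_{\omega^5}\le C\varepsilon^6$$
for small $\varepsilon$. Therefore
$$s_n(F(T(a)))\ge\varepsilon^5s_{2n-1}(F_5(T(v)))-C\varepsilon^6n^{-5\alpha}\ge\big(2^{-5\alpha}c-C\varepsilon\big)\varepsilon^5n^{-5\alpha}.$$
This is the lower bound for the difference. The upper bound follows from Theorems 6 and 8.

For the corrections, use (9), (11) and (12) with $\lambda=\mathbf 1$ and $x=\varepsilon v$. Since $\sum_jv_j=0$,
$$\Big\|K_G-\frac{\varepsilon^2}{2p}\sum_jH(v_j)^*H(v_j)\Big\|_{\omega^2}\le C\varepsilon^3.$$
The operator $H(u_1(z^m))$ has $m$ singular values equal to one. So (21) gives $s_{\lceil m/2\rceil}(H(v_1))\ge\frac12m^{-\alpha}$, and $s_n(H(v_1))\asymp n^{-\alpha}$. As above, $s_n(K_G)\asymp n^{-2\alpha}$ for small $\varepsilon$, and likewise for $G'$.

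The last assertion follows from Theorem 12. ∎

**Corollary 14.** *Let $p\ge3$, and let $G,G'$ be two distinct means among the ALM, NBMP and Karcher means.*

1. *If $0<r'<2r/5$, there are positive definite Toeplitz matrices with continuous symbols for which $K_G\in\mathcal S_r$ but $K_G-K_{G'}\notin\mathcal S_{r'}$.*
2. *Let $0<\alpha\le1$. The difference $K_G-K_{G'}$ is of trace class for all Toeplitz inputs with positive $\alpha$-Hölder symbols if and only if $\alpha>1/5$. For $K_G$ itself, the corresponding condition is $\alpha>1/2$.*

*Proof.* For part 1, take $\alpha=1/(5r')$ in Theorem 13. For $\alpha<1$, the lacunary series in that theorem are $\alpha$-Hölder continuous. Together with Corollary 10, this gives part 2. ∎

## 5 Computational issues

The correction is the expensive part of the computations in [3]. For three matrices, Theorem 6 shows that a formula without any limit process already gives the correction of every analytic geometric mean up to $O(\omega_n^5)$. It also shows that the differences of our three means are proportional to leading order.

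**Corollary 15.** *Let $p=3$, let $A_i=T(a_i)$ with $a_i$ continuous and positive, and let $\omega$ be a gauge with $s_n(H(a_i/a_1))=O(\omega_n)$. Put*
$$\widetilde G=\tfrac13\big(A_1\#_{2/3}(A_2\#A_3)+A_2\#_{2/3}(A_3\#A_1)+A_3\#_{2/3}(A_1\#A_2)\big).$$
*Then $s_n(G-\widetilde G)=O(\omega_n^5)$ for every analytic geometric mean $G$. Moreover,*
$$s_n\Big(G_{\rm Kar}-\frac{272\,G_{\rm NBMP}-77\,G_{\rm ALM}}{195}\Big)=O(\omega_n^7).$$

*Proof.* All these expressions are free functions satisfying (G1) and (G3). So we can normalize $a_1=1$, and by Theorem 6 it is enough to find their orders at $\mathbf 1$. Let $A=\mathbf 1+tX$ with $X$ Hermitian.

The three summands $A_i'$ of $\widetilde G$ satisfy (G1), (G3) and (G4). The parity argument in Theorem 8 gives $A_i'-A_j'=O(t^3)$, as in [4]. By (G3) and (4),
$$G_{\rm NBMP}(A)=G_{\rm NBMP}(A')=\tfrac13\sum_iA_i'+O(t^6).$$
By Theorem 8, $G-\widetilde G$ has order at least five.

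Next let $F=272(G_{\rm NBMP}-G_{\rm Kar})-77(G_{\rm ALM}-G_{\rm Kar})$. Every triple has the form (19) after subtracting its average. Since $272\beta_3^{\rm N}=77\beta_3^{\rm A}$, formula (20) gives $F_5=0$. By (G4) and Theorem 8,
$$F(A^{-1})=-G_{\rm Kar}(A)^{-1}F(A)G_{\rm Kar}(A)^{-1}+O(t^{10}).$$
Hence $F_6(-X)=-F_6(X)$, and $F_6=0$. ∎

## 6 Geometric means of finite Toeplitz matrices

Let $T_N(a)=P_NaP_N$, where $P_N$ is the projection on the indices $1,\dots,N$. The estimates are uniform in $N$ when the regularity is imposed on the symbols themselves.

**Theorem 16.** *Let $G,G'$ be analytic geometric means and let $\omega$ be a gauge. If the $a_i$ are continuous and positive, and $s_n(H(a_i))=O(\omega_n)$, then*
$$s_n\big(G(T_N(a))-G'(T_N(a))\big)\le C\omega_n^5,$$
*with $C$ independent of $n$ and $N$. For the means and symbols of Theorem 13, the lower limit of the left-hand side as $N\to\infty$ is at least $c\,n^{-5\alpha}$, with $c>0$ independent of $n$.*

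*Proof.* The projection $P_N$ is the difference of $P$ and a translate of $P$. Since translations commute with the symbols, (7) holds for $P_N$ with a constant independent of $N$. This includes the case $l=1$, which bounds $(I-P_N)\chi P_N$. The proofs of Lemma 5, of (8) and of Theorem 6 then apply with $P_N$ in place of $P$, uniformly in $N$. This gives the upper bound.

The symbols of Theorem 13 are close to $\mathbf 1$. So (4) shows that the finite differences, extended by zero, converge strongly to $G(T(a))-G'(T(a))$. Singular values are lower semicontinuous under strong convergence, and the lower bound follows. ∎

## 7 Conclusions and open issues

For Toeplitz matrices with continuous positive symbols, the ALM, NBMP and Karcher means share more than their Toeplitz part. On the scale of powers, the singular values of their differences decay at least as fast as the $5/2$ power of those of the corrections. For each $p\ge3$ this exponent is attained by all three pairs.

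Three questions remain. First, gauges do not measure exponential decay. For banded matrices, such as those in the experiments of [3], our upper bounds only give decay faster than every power, and they do not predict the size of the entries observed there. Second, for quasi-Toeplitz inputs we assumed that the $E_i$ are as small as the difference to be estimated, and we have not determined the best condition on them. Third, permutation invariance was needed to remove the terms of degree three. We have not determined the exact exponent for means with unequal weights.
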